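# Differentially Private Extreme Value Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The whiskers and outermost points of a boxplot are built from sample extremes. Private versions of these extremes are known to be consistent. We ask whether they can also obey the Fisher–Tippett–Gnedenko theorem, with the normalizing constants of the sample maximum, and we answer this for every extreme value index $\gamma$. For any fixed $\epsilon>0$, we construct a single $\epsilon$-differentially private estimator that has the non-private rate, with no logarithmic loss, in every domain of attraction. When $\gamma\ge0$, it also has exactly the non-private limit law, jointly for any fixed number of top order statistics. When $-1/2\le\gamma<0$, private estimators can come arbitrarily close to the limit law, but none attains it throughout the domain. When $\gamma<-1/2$, a gap remains. We also determine which sequences of privacy budgets allow the classical law.

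## 1 Introduction

Differential privacy (Dwork et al., 2006) often leaves limit theorems intact. Smith (2011) showed that a broad class of asymptotically normal statistics have private versions with the same limit law. The sample maximum lies outside this theory. Its fluctuations come from a bounded number of observations, and privacy hides any bounded number of observations.

This matters for the private boxplot of Ramsay and Diaz-Rodriguez (2024). They obtain near-optimal rates for the box. For the extremes, they show that `JointExp` (Gillenwater et al., 2021) can be inconsistent, and they establish consistency of `unbounded` (Durfee, 2023), without a rate. They replace the outlying points by a noisy count.

Other general guarantees under pure privacy place the estimate a logarithmic number of ranks below the maximum (Fang et al., 2022; Ramsay and Spicker, 2025). Suppose the mass within distance $t$ of the endpoint is of order $t^\alpha$. These guarantees then give error $(\log n/n)^{1/\alpha}$, whereas the sample maximum has error $n^{-1/\alpha}$. Appendix B reviews the literature and the ideas we borrow from it. Our first question is:

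> **Can one private estimator have the rate of the sample maximum, whatever the tail?**

- We show that it can. Our estimator, `DPMax`, takes no bounds on the data and no tail parameters. It has the non-private rate in every domain of attraction (Theorem 1), and the resulting whiskers inherit this rate (Corollary 2).

A reader judges the outermost points of a boxplot against what sampling variability would produce. That depends on their distribution as well as their order of magnitude, so we also ask:

> **Can private extremes have the same limit law as the sample extremes?**

- In the Gumbel and Fréchet domains they can, for every fixed $\epsilon>0$, using one estimator (Theorem 3).
- In the Weibull domains they cannot. For some population, any estimator with the right rate overshoots the support with non-vanishing probability (Theorem 4).
- This defect can be made arbitrarily small if and only if $\gamma\ge-1/2$ (Theorem 5). It can be removed if and only if the budget diverges (Theorem 6).

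## 2 Preliminaries

Let $X_1,\dots,X_n$ be independent draws from $\nu$, with CDF $F_\nu$ and right endpoint $\max(\nu)$. Write $X_{[1]}\ge\dots\ge X_{[n]}$ for the ordered sample. We set $X_{[i]}=\infty$ for $i\le0$ and $X_{[i]}=-\infty$ for $i>n$.

The upper fence $u_{1,\nu}$ is the upper quartile plus 1.5 interquartile ranges. The population upper whisker is $u_\nu=u_{1,\nu}\wedge\max(\nu)$. We treat upper extremes only, since lower ones follow by reflection.

### 2.1 Differential privacy

Two datasets of size $n$ are adjacent if they differ in one point. A randomized statistic $T$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr(T(\mathbf X)\in B)\le e^\epsilon\Pr(T(\mathbf X')\in B)$ for all adjacent $\mathbf X,\mathbf X'$ and all Borel sets $B$. Budgets add under composition.

We use two standard mechanisms. Adding Laplace noise of scale $1/\epsilon$ to a statistic of $\ell_1$-sensitivity one is $\epsilon$-DP. Drawing $z$ with density proportional to $e^{-\lambda S(z)}$ is $2\lambda$-DP if each $S(z)$ has sensitivity one (McSherry and Talwar, 2007).

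### 2.2 Sample extremes

Let $U(t)$ be the $(1-1/t)$th quantile of $\nu$. Let $H_\gamma(x)=(x^\gamma-1)/\gamma$, with $H_0=\log$. We write $\nu\in\mathrm{DA}(\gamma)$ if there is a positive function $a$ such that

$$\frac{U(tx)-U(t)}{a(t)}\to H_\gamma(x)\quad\text{as }t\to\infty,\text{ for all }x>0.\tag{1}$$

The cases $\gamma>0$, $\gamma=0$ and $\gamma<0$ are the Fréchet, Gumbel and Weibull domains of attraction. Together they contain exactly the populations whose maximum has a non-degenerate limit after affine normalization.

We use the following standard facts (de Haan and Ferreira, 2006, Chapter 1 and Appendix B).

- The convergence in (1) is locally uniform, and $a$ is regularly varying with index $\gamma$.
- If $\gamma>0$, then $U(t)/a(t)\to1/\gamma$.
- If $\gamma=0$ and $\max(\nu)=\infty$, then $U$ is slowly varying and $a(t)/U(t)\to0$.
- If $\gamma<0$, then $\max(\nu)<\infty$ and $(\max(\nu)-U(t))/a(t)\to1/|\gamma|$.

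Put $b_n=U(n)$ and $a_n=a(n)$. Fix $q\ge1$ and let $M_n=(X_{[1]},\dots,X_{[q]})$. Let $\Gamma_1<\Gamma_2<\cdots$ be the partial sums of independent standard exponential variables. Then

$$(M_n-b_n)/a_n\Rightarrow(x_1,\dots,x_q),\qquad x_i=H_\gamma(1/\Gamma_i).\tag{2}$$

**Definition 1.** A sequence $T=(T_n)$ of $\mathbb R^q$-valued estimators has the *extremal rate* at $\nu$ if $(T_n-b_n)/a_n=O_P(1)$. It has the *extremal law* at $\nu$ if

$$\Delta_n(T,\nu)=\sup_{y\in\mathbb R^q}\big|\Pr(T_n\le y)-\Pr(M_n\le y)\big|\to0.$$

The limit in (2) has a continuous CDF. Hence $T$ has the extremal law exactly when (2) holds with $T_n$ in place of $M_n$.

## 3 A differentially private maximum

A rank-based score cannot tell apart the points above $X_{[1]}$. This is the cause of the inconsistency in Lemma 1 of Ramsay and Diaz-Rodriguez (2024). We instead score a location and a scale together, and require them to connect regularly to the *letter values* $X_{[2^j]}$ (Tukey, 1977). A candidate far above the data then conflicts with many observations.

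Let $J=\lfloor\frac12\log_2n\rfloor$, $N=\max(150,\lceil1/\epsilon\rceil)$ and $\eta=1/N$. For $1\le m\le J-2$, a *ladder* from rung $m$ is a sequence $z_m\ge\dots\ge z_J$ whose gaps $d_j=z_j-z_{j+1}$ satisfy

$$\rho_j^{-1}d_j\le d_{j+1}\le\rho_jd_j,\qquad m\le j\le J-2.\tag{3}$$

The ladder is *strict* if $\rho_j=e^\eta$ and *loose* if $\rho_j=2^j$. For an integer $r\ge0$, a sequence $(z_j)$ *$r$-fits* the data if $X_{[2^j+r]}\le z_j\le X_{[2^j-r]}$ for each of its indices $j$.

Given $m$ and the type of ladder, let $A_r$ be the set of pairs $(z_m,z_{m+1})$ that extend to an $r$-fitting ladder. Define $S(z)=\min\{r:z\in A_r\}$. Extending with equal gaps shows that $S(z)\le n$ whenever $z_m\ge z_{m+1}$.

To choose the type of ladder we use one more statistic. Let $S_0$ be the least $r$ for which some ladder $(z_{J-2},z_{J-1},z_J)$ with ratio bound $e^{\eta/2}$ $r$-fits the data.

The algorithm also draws a *seed* $(m,W)\in\mathbb N\times\mathbb R^q$. The law of the seed depends on neither the data nor $n$.

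> **Algorithm 1: `DPMax`**
>
> 1. Draw the seed $(m,W)$. If $m>J-2$, return $0$.
> 2. Replace each $X_i$ by $\operatorname{arsinh}X_i$.
> 3. Use strict ladders if $S_0+\mathrm{Laplace}(0,2/\epsilon)\le\log n$, and loose ladders otherwise.
> 4. With $\lambda=\epsilon/4$, draw $Z=(z_m,z_{m+1})$ with density proportional to $e^{-\lambda S(z)}$ on $\{n\ge z_m\ge z_{m+1}\ge-n\}$.
> 5. Set $\hat b=z_m+m\,d_m$ and $\hat a=d_m/\log2$. Return $T_n=\sinh(\hat b+\hat aW)$, computed coordinatewise.

Adjacent datasets satisfy $X'_{[i+1]}\le X_{[i]}\le X'_{[i-1]}$ for all $i$. A sequence that $r$-fits one of them therefore $(r+1)$-fits the other, so $S_0$ and $S(z)$ have sensitivity one. Steps 3 and 4 each cost $\epsilon/2$, and `DPMax` is $\epsilon$-DP.

## 4 Theoretical results

We first give the rate of `DPMax`, then its limit law, and then the lower bounds. All proofs are in Appendix A.

**Theorem 1.** *For every $\epsilon>0$ and every seed law, `DPMax` has the extremal rate at every $\nu\in\bigcup_{\gamma\in\mathbb R}\mathrm{DA}(\gamma)$. Moreover, $T_{n,1}\to\max(\nu)$ in probability.*

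No density or second-order condition is assumed, and the constant seed $(m,W)=(1,0)$ suffices.

Now let $\tilde u_1$ be any consistent private estimate of the fence, such as the one obtained from `JointExp`. Define the private whisker $\tilde u=\tilde u_1\wedge T_{n,1}$.

**Corollary 2.** *Let $\nu\in\mathrm{DA}(\gamma)$. If $\max(\nu)>u_{1,\nu}$, then $\Pr(\tilde u=\tilde u_1)\to1$. If $\max(\nu)<u_{1,\nu}$ and $\gamma<0$, then $\tilde u-u_\nu=O_P(a_n)$.*

For example, the whisker of a uniform population is estimated with error $O_P(1/n)$, as it is without privacy. The next theorem is our main positive result.

**Theorem 3.** *For every $\epsilon>0$ and $q\ge1$, there is a seed law for which `DPMax` has the extremal law at every $\nu\in\bigcup_{\gamma\ge0}\mathrm{DA}(\gamma)$.*

In particular, for continuous $F_\nu$, the variable $n(1-F_\nu(T_{n,1}))$ is asymptotically standard exponential, however small $\epsilon$ is.

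The privacy noise in $(\hat b,\hat a)$ does not vanish on the scale $a_n$. The proof instead writes the Gumbel density as a countable mixture of densities that already include this noise. This is possible because strict ladders make large errors less likely than even the doubly exponential left tail of the Gumbel law.

The Weibull laws have bounded support on the right, and this prevents such a decomposition.

**Theorem 4.** *Let $\gamma<0$ and $\epsilon>0$. Suppose that $T$ is $\epsilon$-DP and has the extremal rate throughout $\mathrm{DA}(\gamma)$. Then there is a $\nu\in\mathrm{DA}(\gamma)$ such that*

$$\liminf_{n\to\infty}\Pr\big(T_{n,1}>\max(\nu)+Ca_n\big)>0\quad\text{for every }C>0.$$

*Near its endpoint, $\nu$ has density proportional to $(\max(\nu)-x)^{1/|\gamma|-1}$.*

To measure the size of this defect, define

$$\mathcal R(\gamma,\epsilon)=\inf_{T\ \epsilon\text{-DP}}\ \sup_{\nu\in\mathrm{DA}(\gamma)}\ \limsup_{n\to\infty}\Delta_n(T,\nu).$$

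Here $T$ may depend on $\gamma$.

**Theorem 5.** *Let $\epsilon>0$ and $q\ge1$.*

1. *If $\gamma\ge0$, then $\mathcal R(\gamma,\epsilon)=0$ and the infimum is attained.*
2. *If $-1/2\le\gamma<0$, then $\mathcal R(\gamma,\epsilon)=0$ and the infimum is not attained.*
3. *If $\gamma<-1/2$, then $\mathcal R(\gamma,\epsilon)\ge c\,e^{-C\epsilon}$, where $c,C>0$ depend only on $\gamma$.*

All three regimes occur in the simulation study of Ramsay and Diaz-Rodriguez (2024). Their normal, $\mathrm{Beta}(2,2)$ and uniform populations have $\gamma=0$, $-1/2$ and $-1$, respectively.

Lastly, we let the budget vary with $n$.

**Theorem 6.** *Let $(\epsilon_n)$ be a positive sequence. An $\epsilon_n$-DP estimator with the extremal law throughout $\mathrm{DA}(\gamma)$ exists if and only if one of the following holds:*

- *$\gamma\ge0$ and $\liminf_n\epsilon_n>0$;*
- *$\gamma<0$ and $\epsilon_n\to\infty$.*

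## 5 Discussion

For Gumbel and Fréchet tails, a private boxplot can display outermost points with the correct joint limit law. For Weibull tails, a private whisker can have the correct rate, but it must then sometimes extend beyond the support.

Our results are asymptotic, with $\nu$ fixed. The seed law in Theorem 3 is defined by a recursion with very conservative constants. That theorem is therefore an existence result, and we make no claim about performance at practical sample sizes. Finding a practical seed law remains open, as does treating all $q$ with one release.

## Impact statement

The points released by `DPMax` are synthetic. They imitate the extremes in distribution and do not mark the values of particular individuals. A plot that displays them should say so.

## References

- Acharya, J., Sun, Z., and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.
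- Asi, H. and Duchi, J. C. (2020). Near instance-optimality in differential privacy. arXiv:2005.10630.
- de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.
- Dong, W. and Yi, K. (2021). Universal private estimators. arXiv:2111.02598.
- Durfee, D. (2023). Unbounded differentially private quantile and maximum estimation. *NeurIPS*.
- Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Fang, J., Dong, W., and Yi, K. (2022). Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *CCS*.
- Fukuchi, K., Yu, C.-M., Haishima, A., and Sakuma, J. (2019). Locally differentially private minimum finding. arXiv:1905.11067.
- Gillenwater, J., Joseph, M., and Kulesza, A. (2021). Differentially private quantiles. *ICML*.
- Hall, P. (1982). On estimating the endpoint of a distribution. *Ann. Statist.* 10, 556–568.
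- Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* 3.
- Ramsay, K. and Diaz-Rodriguez, J. (2024). Differentially private boxplots. arXiv:2405.20415.
- Ramsay, K. and Spicker, D. (2025). Improved subsample-and-aggregate via the private modified winsorized mean. arXiv:2501.14095.
- Raskhodnikova, S., Sivakumar, S., Smith, A., and Swanberg, M. (2021). Differentially private sampling from distributions. *NeurIPS*.
- Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.
- Tang, Y., Wang, J. H., and Li, D. (2025). Perturbation-based inference for extreme value index. arXiv:2512.08258.
- Tukey, J. W. (1977). *Exploratory Data Analysis*. Addison-Wesley.

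## Appendix A: Technical proofs

### A.1 The rate

We first show that Step 2 removes the Fréchet case.

**Lemma 7.** *If $X\sim\nu\in\mathrm{DA}(\gamma)$, then the law of $\operatorname{arsinh}X$ lies in $\mathrm{DA}(\gamma\wedge0)$. If an estimator has the extremal rate for this law, then its $\sinh$ has the extremal rate at $\nu$ and converges in probability to $\max(\nu)$. The extremal law transfers in the same way.*

*Proof.* The new tail quantile function is $\operatorname{arsinh}U$.

If $\gamma>0$, then $\operatorname{arsinh}U(tx)-\operatorname{arsinh}U(t)\to\gamma\log x$. So (1) holds with index $0$ and constant scale $\gamma$. An error of $O_P(1)$ on this scale changes $b_n\sim a_n/\gamma$ by a factor $e^{O_P(1)}$.

If $\gamma\le0$, put $\bar a=a/\sqrt{1+U^2}$. Then $\bar a(t)\to0$. By the mean value theorem,

$$\sinh\big(\operatorname{arsinh}U(t)+\bar a(t)y\big)=U(t)+a(t)\,(y+o(1)),$$

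locally uniformly in $y$. This gives (1) with index $\gamma$ and scale $\bar a$, and it transfers the rate.

In both cases the new scale is bounded, and it tends to zero if the endpoint is finite. This gives convergence to $\max(\nu)$. Finally, $\Delta_n$ is invariant under increasing bijections. ∎

In the upper bounds we may therefore assume $\gamma\le0$ and omit the transformations. We realize the order statistics for all $n$ as $X_{[i]}=U(\Gamma_{n+1}/\Gamma_i)$. Then, almost surely, $x_{i,n}=(X_{[i]}-b_n)/a_n\to x_i$ for every $i$. We call $(x_i)_{i\ge1}$ the *limit data*, and define ladders and the sets $A_r$ for them with $J=\infty$.

**Lemma 8.** *For each $\tau>0$ there are $\kappa>0$ and almost surely finite $j_0,n_0$ with the following property. If $n\ge n_0$, $j_0\le j\le J-2$ and $r\le\kappa2^j$, then every $r$-fitting triple $(z_j,z_{j+1},z_{j+2})$ satisfies*

$$d_j>0\quad\text{and}\quad|d_{j+1}/d_j-2^{-\gamma}|\le\tau.$$

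*The same holds for the limit data, for all $j\ge j_0$.*

*Proof.* Let $\kappa<1/4$ and $t=n/2^j$, so that $t\ge\sqrt n$. By the strong law, once $j$ and $n$ are large,

$$U\big(t2^{-l}(1-2\kappa)\big)\le z_{j+l}\le U\big(t2^{-l}(1+2\kappa)\big),\qquad l=0,1,2.$$

Subtract $U(t)$ and divide by $a(t)$. By (1), the bounds tend to $H_\gamma(2^{-l}(1\mp2\kappa))$ as $t\to\infty$. The three numbers $H_\gamma(2^{-l})$ have positive gaps with ratio $2^{-\gamma}$, so a small $\kappa$ suffices.

For the limit data, replace (1) by the identity $H_\gamma(tx)-H_\gamma(t)=t^\gamma H_\gamma(x)$, with $t=2^{-j}$. ∎

**Lemma 9.** *Fix $m$ and $\lambda>0$. Use loose ladders, or use strict ladders and assume $2^{-\gamma}<e^\eta$. Then $(Z-b_n)/a_n$ converges in total variation to a vector $Z^{(m)}$. Given the limit data, $Z^{(m)}$ has density proportional to $\sum_{r\ge0}e^{-\lambda r}\mathbf 1_{A_r}$. In particular, its law depends on $\nu$ only through $\gamma$.*

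*Proof.* Ladders and fitting are affine equivariant, so we work in normalized coordinates. Write $A_{r,n}$ for the sets at sample size $n$, and $A_r$ for those of the limit data. Since the sets increase with $r$,

$$e^{-\lambda S}=(1-e^{-\lambda})\sum_{r\ge0}e^{-\lambda r}\mathbf 1_{A_{r,n}}.$$

Choose $\tau$, and enlarge $j_0$, so that $j_0\ge m+2$ and every triple in Lemma 8 satisfies (3). We argue along almost every sample path.

*Convergence for fixed $r$.* Take $j_1>j_0$ with $\kappa2^{j_1-1}\ge r$. By Lemma 8, an $r$-fitting ladder on rungs $m,\dots,j_1$ can be continued by setting $z_j=x_{2^j,n}$ for $j>j_1$. The same is true for the limit data.

So, for large $n$, only the rungs up to $j_1$ matter. Their constraints are linear in the ladder and in the first $2^{j_1}+r$ data values. Thus $A_{r,n}$ and $A_r$ are sections of one convex set $\mathcal K_{r,j_1}$, taken at $(x_{i,n})_{i\le2^{j_1}+r}$ and $(x_i)_{i\le2^{j_1}+r}$ respectively.

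The boundary of a convex set is Lebesgue null, the vector $(x_i)_{i\le 2^{j_1}+r}$ has a density, and there are countably many pairs $(r,j_1)$. By Fubini's theorem, almost surely $\mathbf 1_{A_{r,n}}\to\mathbf 1_{A_r}$ almost everywhere.

*Domination.* By Lemma 8, the gaps between letter values grow at most geometrically. Hence there is a finite random $K$ such that $|x_{2^j,n}|\le K^{j+1}$ for all $j\le J$ and all large $n$.

For $r\le2^{J-4}$, let $j\ge m$ be the least index with $2^j\ge2r$. An $r$-fitting ladder satisfies

$$x_{2^{j+2},n}\le z_{j+1}\le z_j\le x_{2^{j-1},n},$$

and (3) gives $d_i\le2^{j^2}d_j$ for $m\le i\le j$. Therefore $A_{r,n}\subset[-L_r,L_r]^2$, where $\log L_r=O(\log^2(r+2))$ uniformly in $n$. The same inclusion holds for every $A_r$. The function $\sum_re^{-\lambda r}\mathbf 1_{[-L_r,L_r]^2}$ is integrable.

The terms with $r>2^{J-4}$ contribute mass $O(n^2a_n^{-2}e^{-\lambda2^{J-4}})$ on the normalized sampling region. This tends to zero, since $a_n=n^{\gamma+o(1)}$. Also $|b_n|\le n^{o(1)}$, so that region eventually contains each point of the half-plane $\{z_m\ge z_{m+1}\}$.

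*Positivity.* Let $r=2^{j_0}$, and put $z_j=x_{2^j}$ for $j\ge j_0$. Any extension to rung $m$ that obeys (3) is $r$-fitting, because the upper constraints on the rungs $j<j_0$ are void. The two gaps $d_m,d_{m+1}$ can vary over a set of positive area, so $|A_r|>0$.

By dominated convergence, the conditional densities converge in $L^1$ almost surely. Averaging over the data completes the proof. ∎

*Proof of Theorem 1.* By Lemma 7 we may assume $\gamma\le0$. It suffices to prove tightness conditionally on the seed.

If $2^{-\gamma}<e^\eta$, Lemma 9 gives tightness for both types of ladder. If $2^{-\gamma}\ge e^\eta$, apply Lemma 8 with $\tau<e^\eta-e^{\eta/2}$. It gives $S_0>\kappa2^{J-2}$ for large $n$. Step 3 then selects loose ladders with probability tending to one, and Lemma 9 applies. ∎

*Proof of Corollary 2.* Both $\tilde u_1$ and $T_{n,1}$ are consistent. With probability tending to one, their minimum is therefore the one with the smaller limit. For $\gamma<0$, combine Theorem 1 with $\max(\nu)-b_n=O(a_n)$. ∎

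### A.2 The exact law

In this section $\gamma=0$ and ladders are strict. The limit data are $x_i=-\log\Gamma_i$. With $\Gamma_i=0$ for $i\le0$, a ladder $r$-fits them if and only if

$$\Gamma_{2^j-r}\le e^{-z_j}\le\Gamma_{2^j+r}\quad\text{for all }j\ge m.$$

Given the limit data, draw $(R,Z^{(m)})$ with joint density proportional to $e^{-\lambda r}\mathbf 1_{A_r}(z)$. Put $\beta_0=\eta/20$, and note that $\beta_0\le\lambda\wedge(1/3000)$. Define the events

$$G(l,\beta)=\{|\Gamma_i-i|\le\beta(i+2^l)\text{ for all }i\ge1\}\cap\{R\le20\beta2^l\}.$$

**Lemma 10.** *Let $l\ge m$ and $2^{-l/4}\le\beta\le\beta_0$. Then $\Pr(G(l,\beta)^c)\le Ce^{-\beta^22^l}$, where $C$ depends only on $\epsilon$. On $G(l,\beta)$, the pair $Z^{(m)}$ extends to a strict ladder with $|z_j+j\log2|\le25\beta$ for $j=l,l+1$.*

*Proof.* Put $t=2^l$, and let $E$ be the first of the two events defining $G(l,\beta)$. We have $\mathbb Ee^{s(\Gamma_1-1)}\le e^{s^2}$ for $|s|\le1/2$. Hence the processes $\exp(\pm\beta(\Gamma_i-i)-\beta^2i)$ are supermartingales, and the maximal inequality gives $\Pr(E^c)\le2e^{-\beta^2t}$. From now on we work on $E$.

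We first bound one area from below. Put $z_j=x_{2^j}$ for $j\ge l+2$. For $m\le j\le l+1$, choose any $z_j$ with $|2^{-j}e^{-z_j}-1|\le2\beta$. Then $|z_j+j\log2|\le3\beta$ for all $j\ge m$, so

$$|\log(d_{j+1}/d_j)|\le\frac{12\beta}{\log2-6\beta}\le20\beta\le\eta.$$

This is therefore a strict ladder. A rung $j\le l+1$ $r$-fits as soon as $(1-\beta)r\ge3\beta2^j+\beta t$, and the right side is at most $7\beta t$. Thus the ladder $r_0$-fits for $r_0=\lceil8\beta t\rceil\le9\beta t$. Each of $z_m$ and $z_{m+1}$ ranges over an interval of length at least $4\beta$, so $|A_{r_0}|\ge16\beta^2$.

Next we bound every area from above. Given $r$, let $j$ be the least index with $2^j\ge t\vee2r$. An $r$-fitting ladder satisfies

$$2^{j-2}\le\Gamma_{2^{j-1}}\le e^{-z_j}\le e^{-z_{j+1}}\le\Gamma_{3\cdot2^j}\le2^{j+2}.$$

So $z_j$ and $z_{j+1}$ lie in a fixed interval of length less than $3$, and $d_i\le3\cdot2^{j-i}$ for $m\le i\le j$. It follows that $A_r$ lies in a square of side $6\cdot2^j\le24(t+r)$.

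Combining the two bounds gives

$$\Pr(R>20\beta t\mid\Gamma)\le\frac{\sum_{r>20\beta t}576(t+r)^2e^{-\lambda r}}{16\beta^2e^{-9\lambda\beta t}}\le C't^3e^{-11\lambda\beta t}\le C''e^{-\beta^2t}.$$

The last step uses $t^3\le(\beta t)^4$ and $\beta\le\lambda$. This proves the probability bound.

Finally, $Z^{(m)}$ extends to an $R$-fitting ladder. On $G(l,\beta)$, for $j=l,l+1$, this ladder satisfies

$$|e^{-z_j}-2^j|\le R+\beta(2^j+R+t)\le23\beta2^j.$$

Taking logarithms gives the second claim. ∎

On the open cone $\mathcal O=\{y_1>\dots>y_q\}$, the vector $(x_1,\dots,x_q)$ has density

$$g(y)=\exp\Big(-\sum_{i=1}^qy_i-e^{-y_q}\Big).$$

Compute $(\hat b,\hat a)$ from $Z^{(m)}$ as in Step 5, and define

$$P_m\mu(y)=\mathbb E\big[\hat a^{-q}\mu\big((y-\hat b)/\hat a\big)\big].$$

If $W$ has density $\mu$ and is independent of $Z^{(m)}$, then $\hat b+\hat aW$ has density $P_m\mu$. The operator $P_m$ preserves integrals over $\mathcal O$. The next lemma shows that it approaches the identity *relative to $g$*.

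**Lemma 11.** *Let $\mu\ge0$ be continuous, with compact support in $\mathcal O$. Then $P_m\mu$ is continuous on $\mathcal O$ for large $m$, and $\sup_{\mathcal O}|P_m\mu-\mu|/g\to0$ as $m\to\infty$.*

*Proof.* Suppose the support of $\mu$ lies in $[-L,L]^q$. Take $m\ge2L+N$, large enough that $2^{-m/4}\le\beta_0$. Set

$$\Psi=\hat a^{-q}\sup\Big\{\exp\Big(\sum_iy_i+e^{-y_q}\Big):y=\hat b+\hat aw,\ w\in[-L,L]^q\Big\}.$$

Then, for all $y\in\mathcal O$,

$$\hat a^{-q}\mu\big((y-\hat b)/\hat a\big)\le\|\mu\|_\infty\,\Psi\,g(y).\tag{4}$$

Write $G_*=G(m,2^{-m/4})$ and $G_l=G(l,\beta_0)$. We apply Lemma 10 on each of these events.

*On $G_*$.* Here $|\hat b|\le25(1+2m)2^{-m/4}$ and $|\hat a-1|\le75\cdot2^{-m/4}$. The left side of (4) therefore tends uniformly to $\mu(y)$. Both functions vanish outside a fixed bounded set, on which $1/g$ is bounded. Consequently,

$$\sup_{\mathcal O}\frac{|P_m\mu-\mu|}{g}\le o(1)+\|\mu/g\|_\infty\Pr(G_*^c)+\|\mu\|_\infty\,\mathbb E[\Psi;G_*^c].$$

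Since $\Pr(G_*^c)\le C\exp(-2^{m/2})$, only the last term remains to be bounded.

*On $G_m$.* Here $|\hat b|\le(1+2m)/120$ and $1/2\le\hat a\le2$. Hence $\log\Psi\le2^{m/4}$ for large $m$.

*On $G_l$, for $l>m$.* The ladder of Lemma 10 has $1/2\le d_l\le1$ and $-l\log2-1\le z_l\le0$. Put $d_j=d_m$ for $j<m$. By (3),

$$\tfrac12e^{-\eta(l-j)}\le d_j\le e^{\eta(l-j)}\quad\text{for all }j\le l.$$

For $w\in[-L,L]^q$, the coordinates of $y=\hat b+\hat aw$ are

$$y_i=z_l+\sum_{j=m}^{l-1}d_j+\Big(m+\frac{w_i}{\log2}\Big)d_m.$$

The last coefficient is at least $N$, and $\eta N=1$. Therefore

$$y_i\ge z_l+\sum_{j=l-N}^{l-1}d_j\ge-l\log2-1+\frac N6.$$

We also have $y_i\le2le^{\eta l}$ and $1/\hat a\le2e^{\eta l}$. Since $N\ge150$, it holds that $e^{1-N/6}\le1/(3200N^2)=\beta_0^2/8$. For large $m$ and all $l>m$, we conclude that

$$\log\Psi\le e^{1-N/6}2^l+2qle^{\eta l}+q\log(2e^{\eta l})\le\beta_0^22^l/4.$$

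Almost surely, some $G_l$ with $l\ge m$ occurs. Split according to the first such $l$, and use $\Pr(G_{l-1}^c)\le C\exp(-\beta_0^22^l/2)$. This gives

$$\mathbb E[\Psi;G_*^c]\le C\exp(2^{m/4}-2^{m/2})+C\sum_{l>m}\exp(-\beta_0^22^l/4)\to0.$$

As $\Psi$ is bounded on $G_*$, we also have $\mathbb E\Psi<\infty$. Continuity of $P_m\mu$ now follows from (4) and dominated convergence. ∎

*Proof of Theorem 3.* We construct continuous functions $f_s$ on $\mathcal O$ such that

$$f_s\ge4^{-s}g\quad\text{and}\quad\int f_s=(3/4)^s.$$

Start with $f_0=g$. Given $f_s$, choose a continuous $\mu_s$ with compact support in $\mathcal O$ such that $0\le\mu_s\le f_s/2$ and $\int\mu_s=\frac14\int f_s$. By Lemma 11, there is an $m_s$ for which $P_{m_s}\mu_s$ is continuous and $|P_{m_s}\mu_s-\mu_s|\le4^{-s-1}g$.

Put $f_{s+1}=f_s-P_{m_s}\mu_s$. Its integral is $(3/4)^{s+1}$, and

$$f_{s+1}\ge f_s/2-4^{-s-1}g\ge4^{-s-1}g.$$

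This completes the induction. Since $f_s\to0$ in $L^1$,

$$g=\sum_{s\ge0}P_{m_s}\mu_s\quad\text{almost everywhere}.\tag{5}$$

To generate the seed, draw $s$ with probability $\int\mu_s=\frac14(3/4)^s$. Then set $m=m_s$ and draw $W$ with density $\mu_s/\int\mu_s$. This law depends only on $\epsilon$ and $q$.

By Lemma 7, it suffices to treat $\nu\in\mathrm{DA}(0)$. Lemma 8 gives $S_0=0$ for large $n$, so Step 3 selects strict ladders with probability tending to one. By Lemma 9, conditionally on $s$, the normalized output converges weakly to the law with density $P_{m_s}\mu_s/\int\mu_s$. Summing over $s$ and using (5), the limit law has density $g$. ∎

### A.3 Lower bounds and the remaining cases

For lower bounds it suffices to consider the first coordinate, so there we take $q=1$.

Suppose that $T_n$ is $\epsilon$-DP and $\mathrm{TV}(\nu,\nu')\le K/n$. By Markov's inequality, optimally coupled samples differ in more than $10K$ points with probability at most $1/10$. Group privacy then gives

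$$\Pr\nolimits_\nu(T_n\in B)\ge e^{-10K\epsilon}\big(\Pr\nolimits_{\nu'}(T_n\in B)-1/10\big).\tag{6}$$

Our hypotheses concern each fixed $\nu$, whereas we apply (6) with alternatives that vary with $n$. The Baire category theorem supplies the uniformity we need.

Let $C_0$ be the Banach space of continuous functions on $[0,\infty)$ that vanish at infinity, with the supremum norm. For $h\in C_0$, put

$$Q_h(s)=\int_0^s\exp\Big(\gamma v+\int_0^vh\Big)\,dv.$$

Let $\nu_h$ be the law of $Q_h(\Gamma_1)$. Its tail quantile function is $Q_h(\log t)$, and $Q_h'(s+v)/Q_h'(s)\to e^{\gamma v}$ locally uniformly as $s\to\infty$. Hence $\nu_h\in\mathrm{DA}(\gamma)$, with $b_n(h)=Q_h(\log n)$ and $a_n(h)=Q_h'(\log n)$.

**Lemma 12.** *Suppose that $T$ has the extremal rate at every $\nu_h$. Then there are a compactly supported $h$ and constants $\tau,M>0$ such that*

$$\Pr\nolimits_{\nu_{\tilde h}}\big(T_n\ge b_n(\tilde h)-Ma_n(\tilde h)\big)\ge1/2\quad\text{whenever }n\ge M\text{ and }\|\tilde h-h\|_\infty<\tau.$$

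*If instead $\limsup_n\Delta_n(T,\nu_h)<1/10$ for every $h$, the same statement holds with the conclusion $\Delta_n(T,\nu_{\tilde h})\le1/10$.*

*Proof.* If $h_k\to h$, then $Q_{h_k}\to Q_h$ locally in $C^1$. The densities therefore converge on the interior of the support of $\nu_h$. By Scheffé's lemma, $h\mapsto\nu_h$ is continuous in total variation. For fixed $n$, the maps $a_n(\cdot)$ and $b_n(\cdot)$ are also continuous.

It follows that, for each integer $M$, the set of $\tilde h$ satisfying the conclusion for all $n\ge M$ is closed. By hypothesis these sets cover $C_0$, so one of them contains a ball. Compactly supported functions are dense, so a smaller ball can be centered at one of them. ∎

**Moving the endpoint.** Let $\gamma<0$, and write $p=-\gamma$ and $\alpha=1/p$. Take $h$ and $\tau$ from Lemma 12, and put $\theta=\max(\nu_h)$ and $a_n=a_n(h)$.

Beyond the support of $h$ we have $\theta-Q_h(s)=Q_h'(s)/p$. So $\nu_h$ has density proportional to $(\theta-x)^{\alpha-1}$ near $\theta$. Use the coordinate $v=p(\theta-x)/a_n$. On any bounded range of $v$, for large $n$, the point $Q_h(s)$ has coordinate $v(s)=(ne^{-s})^p$, and

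$$\nu_h\{v\le t\}=t^\alpha/n.$$

Fix a smooth non-increasing function $\omega$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $D>0$ and $V\ge D+1$, let $\nu_n$ be the image of $\nu_h$ under the map

$$\psi(v)=v-D\,\omega(v/V).$$

We have $\psi'\ge1$, and the map multiplies $Q_h'(s)$ by $\psi'(v(s))$. Thus, for large $n$, we have $\nu_n=\nu_{h_n}$, where

$$\|h_n-h\|_\infty=\sup_v\frac{pv|\psi''(v)|}{\psi'(v)}\le\frac{2pD\|\omega''\|_\infty}{V}.$$

Given $D$, we fix $V$ so large that this is less than $\tau$. The construction also gives

$$a_n(h_n)=a_n,\qquad b_n(h_n)=\theta+\frac{(D-1)a_n}{p},\qquad\mathrm{TV}(\nu_n,\nu_h)\le\frac{(2V)^\alpha}{n}.\tag{7}$$

*Proof of Theorem 4.* Take $h,\tau,M$ from the first part of Lemma 12. Given $C$, choose $D$ with $(D-1)/p>M+C$. By (7), we have $\Pr_{\nu_n}(T_n>\theta+Ca_n)\ge1/2$ for large $n$. Then (6) yields

$$\Pr\nolimits_{\nu_h}(T_n>\theta+Ca_n)\ge0.4\exp\big(-10(2V)^\alpha\epsilon\big).\tag{8}$$

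The function $h$ does not depend on $C$, so $\nu=\nu_h$ has the required properties. ∎

*Proof of Theorem 5.* Part 1 follows from Theorem 3.

For $\gamma<0$, the extremal law implies both the extremal rate and $\Pr(T_{n,1}>\max(\nu))\to0$. By Theorem 4, no $\epsilon$-DP estimator has the extremal law throughout $\mathrm{DA}(\gamma)$. It remains to evaluate the infimum.

*Part 2.* Let $p=-\gamma\in(0,1/2]$, and work with the transformed data of Lemma 7. Fix an integer $L$, and let $k$ be large.

First, spend $\epsilon/2$ on Step 4 with loose ladders and $m=1$, and compute $(\hat b,\hat a)$. Next, for each $j=k,\dots,k+L$, select $\hat z_j$ from the grid $\{\hat b+\hat a\,i2^{-k}:i\in\mathbb Z,\ |i|\le4^k\}$. Use the exponential mechanism with budget $\epsilon/(2L+2)$ and loss $|\#\{i:X_i>z\}-2^j|$. Put

$$\hat\theta=\frac1L\sum_{j=k}^{k+L-1}\frac{2^p\hat z_j-\hat z_{j+1}}{2^p-1},\qquad\hat s=\frac{p(\hat z_k-\hat z_{k+1})}{(2^p-1)2^{pk}}.$$

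Release $(\hat\theta-\hat s\,(\Gamma_i')^p/p)_{i\le q}$, where $\Gamma'$ is an independent copy of $\Gamma$. This procedure is $\epsilon$-DP.

We analyze it in normalized coordinates, where the limit data are $x_i=(1-\Gamma_i^p)/p$. We let $n\to\infty$ first and then $k\to\infty$. The resulting bounds involve only the limit data and the limit law in Lemma 9, so they do not depend on $\nu$.

We have $|x_{2^j}|=O_P(2^{pk})$, and the spacing $x_{2^j}-x_{2^j+1}$ has exact order $2^{(p-1)k}$ in probability. The grid has range of order $2^k$ and mesh of order $2^{-k}$. With probability tending to one, it therefore contains a point of loss zero for each $j$.

The grid has at most $3\cdot4^k$ points, so all the selected losses are less than $k^2$ with probability tending to one. Since $x_{2^j-k^2}-x_{2^j+k^2}=O_P(k^22^{(p-1)k})$, we obtain $\hat z_j=x_{2^j}+o_P(1)$. It follows that $\hat s=1+o_P(1)$.

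Now let $\zeta_j=2^{-j/2}(\Gamma_{2^{j+1}}-2\Gamma_{2^j})$. The delta method gives

$$\hat\theta-\frac1p=\frac1L\sum_j\frac{\Gamma_{2^{j+1}}^p-(2\Gamma_{2^j})^p}{p(2^p-1)}+o_P(1)=\frac{2^{p-1}}{2^p-1}\cdot\frac1L\sum_j2^{j(p-1/2)}\zeta_j+o_P(1).$$

The $\zeta_j$ are centered and uncorrelated, each with variance $2$. Because $p\le1/2$, the last average has variance at most $2/L$.

By taking $L$ large and then $k$ large, we make $(\hat\theta,\hat s)$ arbitrarily close to $(1/p,1)$ in probability. The CDF of $(x_1,\dots,x_q)$ is uniformly continuous, so $\mathcal R(\gamma,\epsilon)=0$.

*Part 3.* Here $\alpha<2$. We may assume that $\sup_\nu\limsup_n\Delta_n(T,\nu)<1/10$. Apply the second part of Lemma 12, and move the endpoint with $D=3^p$.

Then $\nu_n(\theta,\infty)=3/n$. Under $\nu_n$, the sample maximum exceeds $\theta$ with probability at least $1-e^{-3}>0.95$. Hence $\Pr_{\nu_n}(T_n>\theta)\ge0.85$ for large $n$.

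The bound (8) depends on $V$, and so on the estimator. To remove this dependence, we pass through an intermediate law. At a point with coordinate $w=\psi(v)\in[1,2V]$,

$$\frac{d\nu_n}{d\nu_h}=\frac{(v/w)^{\alpha-1}}{\psi'(v)}.$$

Here $0\le v-w\le D$ and $0\le\psi'(v)-1\le2D\|\omega'\|_\infty/w$. The ratio therefore differs from $1$ by at most $C_\gamma/w$, where $C_\gamma$ does not depend on $V$. For $w>2V$ the ratio equals $1$.

The set $\{w<1\}$ has mass $1/n$ under $\nu_h$. It has mass $K_1/n$ under $\nu_n$, where $K_1=(1+D)^\alpha$. Let $\nu_n'$ equal $\nu_n$ on $\{w\ge1\}$ and $K_1\nu_h$ on $\{w<1\}$. This is a probability measure with $\mathrm{TV}(\nu_n',\nu_n)\le K_1/n$. Moreover,

$$n\,\chi^2(\nu_n'\,\|\,\nu_h)\le(K_1-1)^2+\alpha C_\gamma^2\int_1^\infty w^{\alpha-3}\,dw=:K_2,$$

and $K_2$ is finite because $\alpha<2$. By the Cauchy–Schwarz inequality and then (6),

$$\Delta_n(T,\nu_h)\ge\Pr\nolimits_{\nu_h}(T_n>\theta)\ge e^{-K_2}\Pr\nolimits_{\nu_n'}(T_n>\theta)^2\ge0.75^2\,e^{-K_2-20K_1\epsilon}.$$

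The constants $K_1$ and $K_2$ depend only on $\gamma$. ∎

*Proof of Theorem 6.* We first prove sufficiency. For $\gamma\ge0$, apply Theorem 3 with $\epsilon=\inf_n\epsilon_n$, which is positive.

For $\gamma<0$, suppose $\epsilon_n\to\infty$, and work with the transformed data of Lemma 7. Output $0$ for the finitely many $n$ with $\epsilon_n\le2$ or $J<3$. Otherwise, obtain $(\hat b,\hat a)$ with budget $1$, using loose ladders, $m=1$ and $\lambda=1/2$. Clip each coordinate of $M_n$ to the interval $\hat b\pm\hat a\sqrt{\epsilon_n}$. Then add independent Laplace noise of scale $2q\hat a\sqrt{\epsilon_n}/(\epsilon_n-1)$.

This procedure is $\epsilon_n$-DP. By Lemma 9, both $(\hat b-b_n)/a_n$ and $\log(\hat a/a_n)$ are tight. So the clipping is inactive with probability tending to one, and the noise is $o_P(a_n)$. The extremal law follows.

We now prove necessity. For $\gamma<0$, the derivation of (8) is valid with $\epsilon_n$ in place of $\epsilon$. Its left side tends to zero under the extremal law, so $\epsilon_n\to\infty$.

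For $\gamma\ge0$, take $h$ and $\tau$ from the second part of Lemma 12. For $L$ large enough, there is a $C^1$ function $\varphi\ge0$, supported in $[-L,L]$, such that $\|\varphi'\|_\infty<\tau$ and

$$\int_{-2}^{-1}e^{\gamma v}\big(e^{\varphi(v)}-1\big)\,dv>\int_{-1}^3e^{\gamma v}\,dv.$$

Put $h_n(s)=h(s)+\varphi'(s-\log n)$. For large $n$ we have $Q_{h_n}'(s)=Q_h'(s)e^{\varphi(s-\log n)}$ for all $s\ge0$, and $Q_h'(\log n+v)=a_n(h)e^{\gamma v}$ for $v\ge-L$. It follows that $\mathrm{TV}(\nu_{h_n},\nu_h)\le e^L/n$ and

$$Q_{h_n}(\log n-1)>Q_h(\log n+3)=:c_n.$$

The sample maximum exceeds $c_n$ with probability at least $1-e^{-e}>0.93$ under $\nu_{h_n}$. It does so with probability at most $e^{-3}<0.05$ under $\nu_h$. For large $n$, we have $\Delta_n\le1/10$ under both laws. Then (6) gives

$$0.15\ge0.73\exp(-10e^L\epsilon_n),$$

and hence $\liminf_n\epsilon_n>0$. ∎

## Appendix B: Differentially private extremes

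We review the statistical guarantees closest to ours. Durfee (2023) introduced `unbounded`, and Ramsay and Diaz-Rodriguez (2024) studied its consistency for the endpoints of the support. Ramsay and Spicker (2025) proved concentration bounds for it. They apply these at a rank that is logarithmic in the range and inverse mesh of the grid, and the mesh must be fine enough for the tail.

The shifted inverse mechanism (Fang et al., 2022) loses $O(\epsilon^{-1}\log K)$ ranks on a grid of $K$ points. Dong and Yi (2021) exclude only a doubly logarithmic number of points, but their bound on the radius may be too large by a constant factor. Fukuchi et al. (2019) adapt to the tail exponent, up to logarithmic factors, in the local model. Tang et al. (2025) generate private synthetic exceedances for heavy tails. Their privacy guarantee requires the tail parameters to be known or estimated from unprotected data.

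To our knowledge, no earlier private estimator has been shown to have the extremal rate in all domains of attraction, or the extremal law throughout any one of them.

Several of our tools come from earlier work.

- The score $S$ is related to the inverse sensitivity mechanism (Asi and Duchi, 2020), and selecting several quantiles at once is the idea behind `JointExp`.
- Extrapolation from order statistics with geometrically spaced ranks goes back to Pickands (1975).
- The recursion leading to (5) adapts the Bernoulli factory construction of Keane and O'Brien (1994).
- Matching a distribution, rather than a realized value, is the aim of private sampling (Raskhodnikova et al., 2021).
- Inequality (6) is the standard coupling bound (see Acharya et al., 2021).
- The value $\gamma=-1/2$ is the classical boundary between regular and irregular endpoint estimation (see Hall, 1982).

Theorem 5 shows that this classical boundary governs approximation of the extremal law under privacy. Exact attainment has a different boundary, at $\gamma=0$.
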